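\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\dd}{\,\mathrm d}

\title{A Random Dense Associative Memory with Exponential Capacity\\ and Extensive Basins of Attraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shafiei Kafraj, Krotov and Latham (2026) showed that a two-layer threshold network with Gaussian weights has capacity exponential in its number $N_h$ of hidden neurons. Their bound needs $N_v\gtrsim N_h\log N_h$ visible neurons, so the capacity is subexponential in the size of the network. In that regime, a perturbation of relative size $O(N_h^{-1/2})$ can also change the memory that is recalled. We remove both limitations without changing the dynamics or the distribution of the weights. If $\alpha=N_v/N_h$ is a small constant and the common threshold is chosen suitably, then with high probability there are $\exp\{\frac{N_v}{2}(\log\frac1\alpha+O(1))\}$ memories, each recalled exactly from every cue within a constant fraction of its norm. This is exponential in the total number of neurons, and the number of all fixed points obeys the same formula. At the original threshold we prove exponential capacity at every fixed ratio $N_v/N_h$, and capacity $2^{(1-o(1))N_h}$ whenever the ratio diverges. Finally, for $N_v\ge N_h$ and noise variance $\sigma_v^2$, the best log-capacity over all weights, with memories of at most unit mean square activity, has order $\min\{N_h,N_v/\sigma_v^2\}$. This gains a factor $\log N_h$ in noise tolerance and matches Shannon's bound up to a constant.
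\end{abstract}

\section{Introduction}

An associative memory repairs a corrupted cue by letting it flow to an attractor. Its quality depends on how many attractors it has and on how much corruption each can absorb. The network of Hopfield (1982) holds linearly many random patterns, and they have extensive basins when a few residual errors are allowed (Newman (1988); Koml\'os and Paturi (1988)). Higher-order interactions raise the capacity to polynomial or exponential size (Krotov and Hopfield (2016); Demircigil et al.\ (2017)). Krotov and Hopfield (2021) realized these interactions with pairwise synapses, at the price of one hidden neuron per memory.

Shafiei Kafraj et al.\ (2026) avoided this price by giving the hidden neurons a threshold nonlinearity. They take Gaussian weights, threshold $1/2$, and cues with Gaussian noise of variance $\sigma_v^2$. Using a Gaussian approximation to the crosstalk, they bound the probability that a given one of the $2^{N_h}$ hidden states is recalled incorrectly by
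\begin{equation}\label{eq:old}
\sqrt{2/\pi}\,N_h\sigma_z\,e^{-1/(8\sigma_z^2)},\qquad \sigma_z^2=\frac{N_h+1+\sigma_v^2N_h}{N_v}.
\end{equation}

Two limitations remain. First, \eqref{eq:old} is small only when $N_v\ge(8-o(1))(1+\sigma_v^2)N_h\log N_h$. In terms of the total size $N=N_v+N_h$, the capacity is then $e^{O(N/\log N)}$. Second, the hidden code has no redundancy. If more than half of the hidden states are memories, two memories differ in a single bit. Their visible patterns are about $\sqrt{N_v/N_h}$ apart, whereas a typical pattern has norm about $\sqrt{N_v/2}$. The relative radius that can be guaranteed for all basins is therefore $O(N_h^{-1/2})$.

We show that the same random network overcomes both limitations when the hidden layer is the larger one. It then has $e^{\Omega(N)}$ states in which every hidden neuron is further from threshold than several times the feedback it sends to itself. Near such a state, wrong hidden bits cannot sustain one another, and the dynamics removes all of them. This gives exact recall from a ball whose relative radius does not shrink with $N$. The same states let us determine the optimal capacity of the architecture under noise, up to a constant factor in the exponent.

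The closest earlier result on error correction is due to Chaudhuri and Fiete (2019), who obtain exponential capacity with extensive basins in a different architecture. Their network uses a sparse expander graph, groups of hidden neurons tuned to permitted configurations, and lateral inhibition. Other structured constructions appear in Hillar and Tran (2018) and Chandra et al.\ (2025). Our result shows that independent weights and one global threshold are enough. Random networks have long been known to have many fixed points: Gardner (1986) and Treves and Amit (1988) computed their expected number in Hopfield models. Abundant fixed points need not correct errors, however, as Rocchi et al.\ (2017) found for those created by self-couplings. More recently, Ota and Taki (2026) analyzed the phases of two-layer networks with power-law and softmax hidden neurons, and Camilli et al.\ (2026) obtained the free energy of the Gaussian Hopfield model.

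Our proof draws on work on random constraint problems and spin glasses. States with a gap in their local fields were constructed for random graphs and the Sherrington--Kirkpatrick model by Minzer et al.\ (2024) and Dandi et al.\ (2023), using a second moment followed by a boosting step. We follow that outline. The idea of weighting solutions to cancel a bias in the second moment comes from Achlioptas and Peres (2004). Our boosting step uses the observation of Subag (2018) that a family of nearly orthogonal states is, on average, insensitive to changes in the disorder.

Section 2 defines the model, states the main theorem, and treats capacity and basins in turn. Section 3 determines the optimal capacity. The counting arguments for the main theorem are in the appendices.

\section{Model}

Write $m=N_v$ and $n=N_h$. The network of Shafiei Kafraj et al.\ (2026) is
\begin{equation}\label{eq:dyn}
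\tau_v\dot v=-v+\frac1{\sqrt n}\,\xi s,\qquad
\tau_h\dot h=-h+\frac{\sqrt n}{m}\,\xi^\top v,\qquad s_\mu=\Theta(h_\mu-\theta),
\end{equation}
where $v\in\R^m$, $h\in\R^n$, and $\Theta$ is the indicator of $(0,\infty)$. Except in Section 3, the entries of the $m\times n$ matrix $\xi$ are independent standard Gaussians. Solutions are taken in Filippov's sense: they are absolutely continuous, and $s_\mu$ may take any value in $[0,1]$ while $h_\mu=\theta$. Such solutions exist for all time, and our recall guarantees hold for each of them.

Put $J=\xi^\top\xi/m$. A state $s\in\{0,1\}^n$ is a \emph{fixed point} if $s=\Theta(Js-\theta)$. The corresponding activities are $v^s=\xi s/\sqrt n$ and $h=Js$. The state has \emph{margin} $\kappa>0$ if
\[
(2s_\mu-1)\big((Js)_\mu-\theta\big)\ge\kappa\qquad\text{for every }\mu .
\]
It is \emph{recalled} from the cue $v^s+\epsilon$ if every solution with $v(0)=v^s+\epsilon$ and $h(0)=0$ converges to $(v^s,Js)$. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. Logarithms are natural. ``With high probability'' means with probability tending to one as $n\to\infty$.

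\begin{theorem}\label{thm:main}
For every sufficiently small $\vartheta>0$ there are $\alpha_0,c,C>0$ with the following property. Fix $\alpha\in(0,\alpha_0)$, let $N_v/N_h\to\alpha$, and set $\theta=\vartheta/\alpha$. Suppose that $\tau_v/\tau_h$ exceeds a constant depending only on $\alpha$. Then, with high probability:
\begin{enumerate}
\item[(a)] At least $(c/\alpha)^{N_v/2}$ states have margin $8$.
\item[(b)] Every state $s$ with margin $8$ is recalled from every cue $v^s+\epsilon$ with
\begin{equation}\label{eq:radius}
\frac{|\epsilon|^2}{N_v}\le\frac{\alpha}{6\log(1/\alpha)} .
\end{equation}
This includes every $\epsilon$ with $|\epsilon|\le\alpha|v^s|/\big(5\sqrt{\log(1/\alpha)}\big)$.
\item[(c)] The network has at most $(C/\alpha)^{N_v/2}$ fixed points in all.
\end{enumerate}
\end{theorem}

We use two standard Gaussian estimates (see Davidson and Szarek (2001)).
\begin{enumerate}
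\item[(G1)] For $p\ge q$, the singular values of a $p\times q$ standard Gaussian matrix lie within $\sqrt q+t$ of $\sqrt p$, except with probability $2e^{-t^2/2}$.
\item[(G2)] A $1$-Lipschitz function of a standard Gaussian vector lies within $t$ of its mean, except with probability $2e^{-t^2/2}$.
\end{enumerate}

\subsection{Storage Capacity}

Parts (a) and (c) of Theorem \ref{thm:main} are proved in Appendices \ref{app:lower} and \ref{app:upper}. Together they show that asking for extensive basins costs nothing in the leading term $\frac{N_v}2\log\frac1\alpha$ of the log-capacity.

The obstacle in (a) is that hidden activities are nonnegative. All memories therefore feel a common random input, proportional to the sum of the columns of $\xi$, and this correlates them. We condition on that input, which turns it into a small shift of each neuron's threshold. We then weight the candidate states so that, despite the shifts, every neuron has the same firing probability and its remaining input has mean zero. The weighted count has a polynomially bounded second moment, and the states it produces are nearly orthogonal after centering. Most of them consequently survive a small change of the weights, which upgrades polynomially small probability to high probability.

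If only random noise is of concern, the hypothesis $N_v\gg N_h$ can be dropped at the original threshold too. The argument is an energy estimate in the spirit of Newman (1988), combined with the restricted isometry property of Cand\`es and Tao (2005).

\begin{theorem}\label{thm:ratio}
Let $\theta=1/2$ and $m\ge\sqrt n$, and fix $\kappa\in(0,1/2)$ and $\eta\in(0,1)$. There are $c,C>0$ depending only on $\kappa$ such that, with high probability:
\begin{enumerate}
\item[(a)] At least $e^{c\min\{m,n\}}$ states have margin $\kappa$.
\item[(b)] If $m\ge Cn$, every state is within Hamming distance $Cn^2/m$ of a state with margin $\kappa$. Hence $2^{(1-o(1))n}$ states have margin $\kappa$ if $m/n\to\infty$, and all states do if $m>Cn^2$.
\item[(c)] If $\sigma_v^2\le(1-\eta)\kappa^2m/(2n\log n)$ and $\tau_v/\tau_h$ is large enough (depending on $\xi,\kappa,\eta$), each state with margin $\kappa$ is recalled with probability $1-o(1)$ when $\epsilon\sim\mathcal N(0,\sigma_v^2I)$.
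\end{enumerate}
\end{theorem}

As $\kappa\to1/2$, part (c) recovers the noise level $N_v/(8N_h\log N_h)$ of \eqref{eq:old}, without the condition $N_v\gtrsim N_h\log N_h$.

\begin{proof}[Proof of (a) and (b)]
Put $\varepsilon=1/2-\kappa$. Suppose that $\|J_{SS}-I\|\le\delta\le\varepsilon/10$ for every index set $S$ of size at most $2k$. Start from a state $s^0$ with at most $k$ active neurons. As long as some neuron violates the margin condition, flip it. Each flip increases $F(s)=\frac12s^\top(J-I)s$ by
\[
-(2s_\mu-1)\big((Js)_\mu-\tfrac12\big)+\tfrac12J_{\mu\mu}>\varepsilon-\delta/2 .
\]
After $j\le k$ flips we have $|s-s^0|^2\le j$, so $F(s)-F(s^0)\le\delta\sqrt{jk}+\delta j/2$. Therefore
\begin{equation}\label{eq:flips}
j\le k\delta^2/(\varepsilon-\delta)^2\le k/81 .
\end{equation}
In particular the process never reaches $j=k$. It stops at a state with margin $\kappa$, after a number of flips obeying \eqref{eq:flips}.

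For (a), take $\delta=\varepsilon/10$ and the largest integer $k\le n/2$ with $k\log(en/k)\le\delta^2m/200$. The supposition holds with high probability, by (G1) with $t=\delta\sqrt m/6$ and a union bound over $S$. There are at least $(n/k)^k$ starting states, and at most $(81en/k)^{k/81}$ of them lead to the same final state. The number of final states is thus at least $(n/k)^{k/2}\ge e^{c\min\{m,n\}}$. For (b), (G1) gives $\|J-I\|\le5\sqrt{n/m}$ with high probability. Apply \eqref{eq:flips} with $k=n$, and note that a Hamming ball of radius $o(n)$ contains $2^{o(n)}$ states.
\end{proof}

\subsection{Basins of Attraction}

A cue satisfying \eqref{eq:radius} may put many hidden neurons on the wrong side of threshold. The next lemma gives a condition under which the full dynamics repairs them.

\begin{lemma}\label{lem:recall}
Let $s^*$ have positive margin and put $h^*=Js^*$. Let $\mathsf N$ be a norm on $\R^n$ and let $R>0$. Assume that
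\begin{equation}\label{eq:gain}
\mathsf N\big(J(s-s^*)\big)\le\tfrac12\mathsf N(h-h^*)
\end{equation}
whenever $\mathsf N(h-h^*)<R$ and $s$ is an output allowed at $h$. For $\eta\in(0,1)$ put $\Gamma=\max_{s\in[0,1]^n}\mathsf N(Js)$ and $g=4\Gamma/(\eta R)$. If $\tau_v/\tau_h\ge2g\log(1+g)$, then $s^*$ is recalled whenever $\mathsf N(\frac{\sqrt n}m\xi^\top\epsilon)\le(1-\eta)R$.
\end{lemma}

\begin{proof}
The input $z=\frac{\sqrt n}m\xi^\top v$ satisfies $\tau_v\dot z=-z+Js$, and $\tau_h\dot h=-h+z$. Put $U=\mathsf N(z-h^*)$ and $H=\mathsf N(h-h^*)$. Variation of constants gives
\[
U(t)\le(1-\eta)R+2\Gamma t/\tau_v,\qquad H(t)\le\Gamma e^{-t/\tau_h}+\max_{t'\le t}U(t').
\]
At time $\tau_h\log(1+g)$, both are at most $(1-\eta/2)R$. While $H<R$, we have almost everywhere
\[
\tau_v\dot U\le-U+H/2,\qquad\tau_h\dot H\le-H+U .
\]
So $\max\{U,H\}$ does not increase, and $H<R$ persists. The derivative of $3\tau_vU+2\tau_hH$ is then at most $-U-H/2$, so $U$ and $H$ tend to zero. Since the margin is positive, $s=s^*$ after a finite time, and $v\to v^{s^*}$.
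\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}(b)]
Let $\ell=\lfloor m/(20\log(1/\alpha))\rfloor$. For small $\alpha$ we have $\binom n\ell\le e^{m/10}$. By (G1) with $t=\sqrt m/2$, with high probability every submatrix of at most $\ell$ columns of $\xi$ has norm at most $2\sqrt m$, and $\|\xi\|\le2\sqrt n$. Take
\[
\mathsf N(x)=\max_{|S|\le\ell}|x_S|,\qquad R=8\sqrt\ell,\qquad\eta=1/2 .
\]
Then $\mathsf N(\xi^\top p)\le2\sqrt m\,|p|$ for every $p\in\R^m$.

Let $s^*$ have margin $8$ and let $\mathsf N(h-h^*)<R$. A neuron with $s_\mu\ne s^*_\mu$ has $|h_\mu-h^*_\mu|\ge8$. So there are fewer than $\ell$ such neurons, and $|s-s^*|\le\mathsf N(h-h^*)/8$. Because $s-s^*$ has fewer than $\ell$ nonzero entries, $\mathsf N(J(s-s^*))\le4|s-s^*|$. This proves \eqref{eq:gain}.

Next, $\Gamma\le4n^{3/2}/m$, so $g$ is bounded in terms of $\alpha$. For large $n$, \eqref{eq:radius} gives $\mathsf N(\frac{\sqrt n}m\xi^\top\epsilon)\le2\sqrt{n/m}\,|\epsilon|\le R/2$, and Lemma \ref{lem:recall} applies. The last sentence of (b) follows from $|v^s|\le\|\xi\|\le2\sqrt n$.
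\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ratio}(c)]
Take the maximum norm and $R=\kappa$, so that the left side of \eqref{eq:gain} vanishes. Coordinate $\mu$ of $\frac{\sqrt n}m\xi^\top\epsilon$ is a centered Gaussian of variance $\sigma_v^2J_{\mu\mu}n/m$, and $\max_\mu J_{\mu\mu}=1+o(1)$ with high probability. By a union bound, all coordinates are at most $(1-\eta/3)\kappa$ in absolute value with probability $1-o(1)$. Apply Lemma \ref{lem:recall} with $\eta/3$.
\end{proof}

The memories of Theorem \ref{thm:main} are packed efficiently. Comparing volumes, at most $(1+5\sqrt{\log(1/\alpha)}/\alpha)^{N_v}$ disjoint balls of the radius in \eqref{eq:radius} can have centers of norm at most $2\sqrt n$. As $\alpha\to0$, the random network attains half of this exponent, which limits every possible decoder.

\subsection{Biological Plausibility}

Theorem \ref{thm:main} adds no mechanism to the original circuit. Synapses are pairwise and untuned, the nonlinearity is local, and there is no inhibition within a layer. The required ratio of time constants does not grow with the network. The larger threshold amounts to a change of overall gain: up to a rescaling of activities, one may keep the threshold at $1/2$ and give the weights variance $\alpha/(2\vartheta)$. The hidden code produced by the proof is expanded and sparse, with a small constant fraction of neurons active in each memory.

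\section{Optimal Capacity under Noise}

We now return to $N_v\ge N_h$ and allow any weights. Noise must be measured against the size of the memories, so we require $|v^s|^2\le N_v$, which is their scale in the original model. Let $M^*(N_v,N_h,\sigma_v)$ be the largest number of such fixed points that are each recalled with probability at least $1/2$ when $\epsilon\sim\mathcal N(0,\sigma_v^2I)$. The maximum is over all $\xi$, $\theta$, $\tau_v$ and $\tau_h$ in \eqref{eq:dyn}. The bound \eqref{eq:old} supports capacity $e^{\Omega(N_h)}$ up to $\sigma_v^2$ of order $N_v/(N_h\log N_h)$. The true limit is $N_v/N_h$.

\begin{theorem}\label{thm:opt}
There are absolute constants $c,C>0$ such that, whenever $N_v\ge N_h$ and $\Lambda=\min\{N_h,N_v/\sigma_v^2\}\ge C$,
\[
c\Lambda\le\log M^*(N_v,N_h,\sigma_v)\le C\Lambda .
\]
The lower bound is attained with $\tau_v/\tau_h=C$ and failure probability at most $e^{-c\Lambda}$. The same memories are recalled from every cue with $|\epsilon|\le c\sqrt{N_v}$.
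\end{theorem}

\begin{proof}
Clearly $M^*\le2^{N_h}$. Recall is a decoder for the Gaussian channel, so Fano's inequality and the capacity of that channel (Cover and Thomas (2006)) give
\[
\tfrac12\log M^*-\log2\le\tfrac{N_v}2\log(1+\sigma_v^{-2})\le N_v/(2\sigma_v^2).
\]

For the lower bound, fix $\vartheta$ and $\alpha$ for which Theorem \ref{thm:main} gives at least $2^m$ memories. Put $c_1=\alpha/(48\log(1/\alpha))$. In this proof, $n=\lfloor c_1\Lambda\rfloor$ and $m=\lfloor\alpha n\rfloor$ are the sizes of an auxiliary network. Choose for it weights $\xi^0$ and a threshold $\theta^0$ satisfying the conclusions of Theorem \ref{thm:main}, with $\|\xi^0\|\le2\sqrt n$. Let $O$ be an $N_v\times m$ matrix with orthonormal columns, and set
\[
r=\sqrt{\frac{N_v}{4n}},\qquad\xi=r\sqrt{\frac{N_h}n}\;[\,O\xi^0,\ 0\,],\qquad r'=\frac{r^2N_hm}{nN_v},\qquad\theta=r'\theta^0 .
\]
The last $N_h-n$ hidden neurons stay silent, and the part of $v$ orthogonal to the range of $O$ decays. Substitution shows that $O^\top v/r$ and $(h_\mu/r')_{\mu\le n}$ obey the equations of the auxiliary network. Its memories thus become memories of norm at most $2r\sqrt n=\sqrt{N_v}$. By \eqref{eq:radius}, they are recalled whenever $|O^\top\epsilon/r|^2\le8c_1m$.

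This condition holds if $|\epsilon|\le c\sqrt{N_v}$. For Gaussian noise, the $m$ coordinates of $O^\top\epsilon/r$ are independent with variance $4n\sigma_v^2/N_v\le4c_1$. The condition then fails with probability at most $\PP(\chi^2_m>2m)\le e^{-c\Lambda}$.
\end{proof}

\section{Conclusions}

A two-layer threshold network does not need a dominant visible layer to have exponential capacity. With a larger hidden layer, independent Gaussian weights give a number of memories exponential in the whole network, and the dynamics corrects every perturbation up to a constant relative size. Embedding such a network in a larger visible layer gives the optimal order of log-capacity at every noise level.

These results are asymptotic. We have not optimized constants, and the value of $\alpha_0$ supplied by the proof is very small. The error-correcting memories therefore carry far less than one bit per hidden neuron. As in the original random model, the memories are determined by the weights. Other fixed points may coexist with them, and our proof gives no efficient way to list them. The hardness results of Huang and Sellke (2025) for spin glasses suggest that this may be difficult. It remains open how large $N_v/N_h$ can be in Theorem \ref{thm:main}, and what the best constants in Theorem \ref{thm:opt} are.

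\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}

D. Achlioptas and Y. Peres. The threshold for random $k$-SAT is $2^k\log2-O(k)$. \emph{J. Amer. Math. Soc.}, 2004.

F. Camilli, P. Contucci and E. Mingione. The solution of the Hopfield model with Gaussian patterns. arXiv:2610.32618, 2026.

E. Cand\`es and T. Tao. Decoding by linear programming. \emph{IEEE Trans. Inform. Theory}, 2005.

S. Chandra, S. Sharma, R. Chaudhuri and I. Fiete. Episodic and associative memory from spatial scaffolds in the hippocampus. \emph{Nature}, 2025.

R. Chaudhuri and I. Fiete. Bipartite expander Hopfield networks as self-decoding high-capacity error correcting codes. \emph{NeurIPS}, 2019. See also arXiv:1704.02019.

T. Cover and J. Thomas. \emph{Elements of Information Theory}, 2nd ed. Wiley, 2006.

Y. Dandi, D. Gamarnik and L. Zdeborov\'a. Maximally-stable local optima in random graphs and spin glasses: phase transitions and universality. arXiv:2305.03591, 2023.

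K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, vol.~1, 2001.

M. Demircigil, J. Heusel, M. L\"owe, S. Upgang and F. Vermet. On a model of associative memory with huge storage capacity. \emph{J. Stat. Phys.}, 2017.

E. Gardner. Structure of metastable states in the Hopfield model. \emph{J. Phys. A}, 1986.

C. Hillar and N. Tran. Robust exponential memory in Hopfield networks. \emph{J. Math. Neurosci.}, 2018.

J. Hopfield. Neural networks and physical systems with emergent collective computational abilities. \emph{PNAS}, 1982.

B. Huang and M. Sellke. Strong low degree hardness for stable local optima in spin glasses. arXiv:2501.06427, 2025.

J. Koml\'os and R. Paturi. Convergence results in an associative memory model. \emph{Neural Networks}, 1988.

D. Krotov and J. Hopfield. Dense associative memory for pattern recognition. \emph{NeurIPS}, 2016.

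D. Krotov and J. Hopfield. Large associative memory problem in neurobiology and machine learning. \emph{ICLR}, 2021.

D. Minzer, A. Sah and M. Sawhney. On perfectly friendly bisections of random graphs. \emph{Ann. Probab.}, 2024.

C. Newman. Memory capacity in neural network models: rigorous lower bounds. \emph{Neural Networks}, 1988.

T. Ota and M. Taki. Phases in a class of associative memories via hidden neurons. arXiv:2609.10976, 2026.

J. Rocchi, D. Saad and D. Tantari. High storage capacity in the Hopfield model with auto-interactions: stability analysis. arXiv:1704.07741, 2017.

M. Shafiei Kafraj, D. Krotov and P. E. Latham. A biologically plausible dense associative memory with exponential capacity. \emph{ICLR}, 2026. arXiv:2601.00984.

E. Subag. Free energy landscapes in spherical spin glasses. arXiv:1804.10576, 2018.

A. Treves and D. Amit. Metastable states in asymmetrically diluted Hopfield networks. \emph{J. Phys. A}, 1988.

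}

\appendix
\section{States with Large Margin}\label{app:lower}

Here we prove Theorem \ref{thm:main}(a). Let $Y$ be a standard Gaussian, with density $\varphi$. For a function $f$ write $\|f\|_2^2=\E f(Y)^2$. Define $T\ge3$ by $T\varphi(T)=\vartheta$, and put $\varphi_T=\varphi(T)$ and $\beta=\PP(Y>T)$. We have $\beta\le\varphi_T/T$, and $\beta\sim\varphi_T/T$ as $T\to\infty$. So for small $\vartheta$,
\begin{equation}\label{eq:T}
\beta\le\tfrac14,\qquad\varphi_T^2\le\tfrac12\beta(1-\beta),\qquad\beta^2\le10^{-6}\varphi(T+3).
\end{equation}
Below, $c$ and $C$ are positive constants that depend only on $T$ and may change from line to line. We take $\alpha$ small in terms of $T$, and then $n$ large.

\subsection{Conditioning on the Common Input}

Let $\one\in\R^n$ be the all-ones vector and $\Pi=I-\one\one^\top/n$. The vector $b=\xi\one\sim\mathcal N(0,nI_m)$ is independent of $\xi\Pi$. Rotating the visible space so that $b$ points along the first axis leaves $J$ unchanged. Thus, in distribution,
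\begin{equation}\label{eq:split}
mJ=\tilde a\tilde a^\top+\Pi GG^\top\Pi,\qquad\tilde a=\Pi a+\frac{|b|}n\one .
\end{equation}
Here $a\in\R^n$ and $G\in\R^{n\times d}$, with $d=m-1$, are standard Gaussian, and $a,b,G$ are independent. Margins depend only on $J$, so we work with \eqref{eq:split}. Define
\[
\delta_\mu=-\frac{\beta\sqrt\alpha}{\varphi_T}a_\mu,\qquad T_\mu=T+\delta_\mu,\qquad\gamma=\frac{10\alpha}{\varphi_T},\qquad\chi_\mu(y)=\ind\{y>T_\mu\}-\beta .
\]
We construct probability densities $p_\mu=f_\mu\varphi$ such that
\begin{gather}
\int y\,p_\mu=0,\qquad\int\chi_\mu\,p_\mu=0,\label{eq:mom}\\
f_\mu(y)>0\ \Longrightarrow\ |y-T_\mu|\ge\gamma\ \text{ and }\ |\delta_\mu|\le1+|y-T_\mu| .\label{eq:supp}
\end{gather}
Let $\delta_*=\min\{1/(2T),\varphi(T+3)/(22\varphi_T)\}$. We may assume $\gamma\le\delta_*$. Call $\mu$ \emph{regular} if $|\delta_\mu|\le\delta_*$.

\paragraph{Regular neurons.}
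Let $I_\mu=(T_\mu-\gamma,T_\mu+\gamma)$ and $p_\mu=\varphi\,(1-\ind_{I_\mu})+\omega_\mu$. The correction $\omega_\mu$ is constant on each of the four intervals $T\pm(1,2)$ and $T\pm(2,3)$, and zero elsewhere. Its four values are chosen so that the mass and first moment of $p_\mu$ on each side of $T_\mu$ equal those of $\varphi$ on the same side of $T$.

On the upper side, the two values solve $c_1+c_2=D_0$ and $\frac32c_1+\frac52c_2=D_1$, where $D_j=\int_T^{T_\mu+\gamma}(y-T)^j\varphi(y)\dd y$. The lower side is analogous. Since $\varphi\le3\varphi_T$ within $1/T$ of $T$, we have $|D_j|\le3\varphi_T(|\delta_\mu|+\gamma)$. Hence
\[
|\omega_\mu|\le11\varphi_T(|\delta_\mu|+\gamma)\le\varphi(T+3),
\]
and $p_\mu\ge0$. Properties \eqref{eq:mom} and \eqref{eq:supp} hold, and also $\int y\chi_\mu p_\mu=\varphi_T$. Writing $f_\mu=1-\ind_{I_\mu}+g_\mu$, we obtain from \eqref{eq:T}
\[
\|g_\mu\|_2^2=\int\frac{\omega_\mu^2}\varphi\le\frac{968\,(\beta^2\alpha a_\mu^2+100\alpha^2)}{\varphi(T+3)}\le10^{-3}\alpha a_\mu^2+C\alpha^2 .
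\]

\paragraph{Irregular neurons.}
Put $R_\mu=(T+2+2|\delta_\mu|)/\beta$. Let $p_\mu$ equal $\beta$ on the unit interval centered at $(1-\beta)R_\mu$, equal $1-\beta$ on the unit interval centered at $-\beta R_\mu$, and vanish elsewhere. These intervals lie on opposite sides of $T_\mu$, at distance at least $1+|\delta_\mu|$ from it. So \eqref{eq:mom} and \eqref{eq:supp} hold. Moreover $1\le\|f_\mu\|_2^2\le e^{C(1+\delta_\mu^2)}$. Set $I_\mu=\emptyset$ and $g_\mu=f_\mu-1$.

\medskip
Each $\delta_\mu$ is a centered Gaussian of variance at most $\alpha$, so $\E[e^{C(1+\delta_\mu^2)};|\delta_\mu|>\delta_*]\le Ce^{-c/\alpha}$. By the law of large numbers and (G1), with high probability
\begin{equation}\label{eq:typ}
|a|^2\le2n,\qquad\sum_{\mu\text{ irregular}}\|f_\mu\|_2^2\le\alpha^3n,\qquad\frac{|a\cdot\one|}n+\Big|\frac{|b|}n-\sqrt{\frac mn}\Big|\le n^{-1/4}.
\end{equation}
Fix such $a$ and $b$. All later estimates are uniform in this choice, and all probabilities refer to $G$. Since $\PP(Y\in I_\mu)\le60\alpha$,
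\begin{equation}\label{eq:L2}
\sum_\mu\|g_\mu\|_2^2\le\frac m{200},\qquad\sum_\mu\|f_\mu-1\|_2^2\le121m,\qquad\sum_\mu\|f_\mu\|_2^2\le2n .
\end{equation}

\subsection{A Weighted Count}

For a unit vector $u\in\R^d$, let $P_u$ be the projection onto $u^\perp$, and define
\[
y=Gu,\quad s_\mu=\ind\{y_\mu>T_\mu\},\quad x=s-\beta\one,\quad\hat x=\frac x{|x|},\quad\lambda=x\cdot y,\quad w=P_uG^\top\hat x .
\]
Then $G^\top x=\lambda u+|x|w$. Give $u$ the weight
\[
L_u=K(w)\prod_\mu f_\mu(y_\mu),\qquad K(w)=n^{d-1}e^{-(n^2-1)|w|^2/2}.
\]
The factor $K$ is the density of $\mathcal N(0,n^{-2}I)$ relative to $\mathcal N(0,I)$ on $u^\perp$. Hence $Q_u=L_u\PP$ is a probability measure. Under $Q_u$ the $y_\mu$ are independent with densities $p_\mu$, and
\begin{equation}\label{eq:plant}
G=yu^\top+\big(I-(1-\tfrac1n)\hat x\hat x^\top\big)G'P_u
\end{equation}
in distribution, where $G'$ is standard Gaussian and independent of $y$.

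Let $k=\lfloor\beta n\rfloor$, and let $G_S$ consist of the rows of $G$ indexed by $S$. Call $u$ \emph{good} if
\begin{enumerate}
\item[(i)] $s$ has exactly $k$ active neurons;
\item[(ii)] $|\lambda-\varphi_Tn|\le\alpha^2n$, \ $|\one\cdot y|+|a\cdot x|\le n^{4/5}$, and $|w|\le n^{-1/2}$;
\item[(iii)] $0<\prod_\mu f_\mu(y_\mu)\le e^{122m}$;
\item[(iv)] $\|G_S\|\le4\sqrt m$ whenever $|S|\le\alpha^{3/2}n$.
\end{enumerate}
Under (i), $|x|$ equals a fixed number $X$ with $X^2=n\beta(1-\beta)+O(1)$. With $\mathrm du$ the uniform probability measure on the sphere, define the random measure
\[
W(\mathrm du)=L_u\,\ind\{u\text{ good}\}\dd u .
\]
Let $Z$ be its total mass, and let $W[s]$ be the mass of those $u$ that produce the state $s$.

\begin{lemma}\label{lem:first}
We have $\E Z\ge1/n$. For every $G$ and $s$, $W[s]\le(C\alpha)^{m/2}$.
\end{lemma}

\begin{proof}
Work under $Q_u$. By \eqref{eq:mom} the $s_\mu$ are independent Bernoulli($\beta$) variables, so (i) has probability at least $cn^{-1/2}$. It suffices to show that each other condition fails with probability $o(n^{-1/2})$.

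Cauchy--Schwarz and \eqref{eq:L2} give $\sum_\mu\int|y|^jp_\mu\le Cn$ for $j\le16$. The sums $\one\cdot y$ and $a\cdot x$ have mean zero. By \eqref{eq:typ}, the mean of $\lambda$ is within $2\alpha^3n$ of $\varphi_Tn$. All three have variance at most $Cn$, and $n^2|w|^2$ is a $\chi^2_{d-1}$ variable. By Chebyshev's inequality, (ii) fails with probability $O(n^{-3/5})$. The product in (iii) is almost surely positive and has mean $\prod_\mu\|f_\mu\|_2^2\le e^{121m}$, so (iii) fails with probability at most $e^{-m}$.

For (iv), \eqref{eq:plant} gives $\|G_S\|\le|y_S|+\|G'_S\|+|\hat x_S|\,|G'^\top\hat x|$. Except with probability $O(1/n)$ we have $\sum_\mu y_\mu^8\le Cn$, and then H\"older's inequality gives $|y_S|^2\le C\alpha^{9/8}n\le m$ for all the sets $S$ in (iv). There are at most $e^{m/10}$ such sets. By (G1), except with probability $e^{-cm}$, all of them have $\|G'_S\|\le2\sqrt m$, and $|G'^\top\hat x|\le2\sqrt m$. Finally $|\hat x_S|\le\alpha^{3/4}/\beta\le1/2$. This proves the first claim.

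For the second, fix $s$ with $W[s]>0$ and put $z=G^\top\hat x$. By (ii), $|z|\ge\lambda/X\ge c\sqrt n$. If $u$ produces $s$ and makes angle $t$ with $z$, then $|w|=|z|\sin t$. The angle between a uniform $u$ and a fixed vector has density at most $\sqrt d\,\sin^{d-2}t$ on $[0,\pi]$. Using $2t/\pi\le\sin t\le t$ on $[0,\pi/2]$,
\[
W[s]\le2e^{122m}\sqrt d\;n^{d-1}\int_0^\infty t^{d-2}e^{-cn^3t^2}\dd t
=e^{122m}\sqrt d\;\frac{\Gamma(\frac{d-1}2)}{(cn)^{(d-1)/2}}\le(C\alpha)^{m/2}.\qedhere
\]
\end{proof}

Primes will denote the quantities attached to a second unit vector $u'$. Put $\rho=u\cdot u'$ and $\hat q=\hat x\cdot\hat x'$, and let $D$ be the Hamming distance between $s$ and $s'$.

\begin{lemma}\label{lem:sep}
If $u$ and $u'$ are good and $s\ne s'$, then $D>\alpha^{3/2}n$.
\end{lemma}

\begin{proof}
Otherwise (iv) applies to the set $S$ where $s$ and $s'$ differ. By \eqref{eq:supp},
\[
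2\gamma\sqrt D\le|G_S(u-u')|\le4\sqrt m\,|u-u'| .
\]
Also $|\lambda u-\lambda'u'|^2=(\lambda-\lambda')^2+\lambda\lambda'|u-u'|^2$. So (ii) gives
\[
(\varphi_T-\alpha^2)n\,|u-u'|\le|G^\top(x-x')|+2\le4\sqrt{mD}+2 .
\]
Together these give $20\alpha n(1-\alpha^2/\varphi_T)\le16m+8\sqrt m$, which is false.
\end{proof}

\subsection{The Second Moment}

For standard Gaussians $Y,Y'$ with correlation $\rho$, write $\langle F,F'\rangle_\rho=\E F(Y)F'(Y')$. Mehler's formula states that $\langle F,F'\rangle_\rho=\sum_{j\ge0}\hat F_j\hat F'_j\rho^j$, where $\hat F_j$ are the coefficients of $F$ in the orthonormal Hermite basis. Let $\chi(y)=\ind\{y>T\}-\beta$, and define
\begin{gather*}
A(\rho)=\sum_\mu\big(\langle f_\mu,f_\mu\rangle_\rho-1\big),\qquad B(\rho)=\sum_\mu\langle\chi_\mu f_\mu,\chi_\mu f_\mu\rangle_\rho,\\
q=\frac{\langle\chi,\chi\rangle_\rho}{\beta(1-\beta)},\qquad\bar q=\frac{B(\rho)}{X^2},\qquad\Psi(r)=-\tfrac12\log(1-r^2).
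\end{gather*}

\begin{lemma}\label{lem:herm}
For $|\rho|<1$ we have $|q|\le|\rho|$, $\Psi(q)-\Psi(\rho)\le-\rho^2/5$, and $|\bar q-q|\le C\alpha^{1/4}|\rho|$. For fixed $\rho_0\in(0,1)$ and $\alpha$ small in terms of $T$ and $\rho_0$, we have $A(\rho)\le m\rho^2/50$ on $[-\rho_0,\rho_0]$.
\end{lemma}

\begin{proof}
Since $\hat\chi_0=0$ and $\hat\chi_1=\varphi_T$, the number $q$ is a convex combination of $\rho,\rho^2,\dots$. By \eqref{eq:T}, the weight of $\rho$ is at most $1/2$. So $q^2\le(\rho^2+\rho^4)/2$, that is, $1-q^2\ge(1-\rho^2)(1+\rho^2/2)$. This gives the first two claims.

Both $\chi$ and $\chi_\mu f_\mu$ have Gaussian mean zero, so
\[
|B(\rho)-n\langle\chi,\chi\rangle_\rho|\le|\rho|\sum_\mu\|\chi_\mu f_\mu-\chi\|_2\,\|\chi_\mu f_\mu+\chi\|_2 .
\]
Moreover $\sum_\mu\|\chi_\mu f_\mu-\chi\|_2^2\le2\sum_\mu(\|f_\mu-1\|_2^2+|\delta_\mu|)\le C\sqrt\alpha\,n$. Cauchy--Schwarz gives the third claim.

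By \eqref{eq:mom}, the Hermite coefficients of $f_\mu-1=g_\mu-\ind_{I_\mu}$ vanish in degrees $0$ and $1$. For $j\ge2$ we have $|\rho|^j\le\rho^2$ and $|\rho|^j\le(\rho/\rho_0)^2\rho_0^j$. Hence
\[
\langle f_\mu,f_\mu\rangle_\rho-1\le2\rho^2\|g_\mu\|_2^2+2(\rho/\rho_0)^2\langle\ind_{I_\mu},\ind_{I_\mu}\rangle_{\rho_0}.
\]
Bounding the bivariate Gaussian density shows that the last inner product is at most $\gamma^2/\sqrt{1-\rho_0^2}$. Sum over $\mu$, and use \eqref{eq:L2} and $n\gamma^2\le C\alpha m$.
\end{proof}

The next lemma bounds $\E Z^2$ and, at the same time, the overlaps between the states being counted.

\begin{lemma}\label{lem:second}
Let $V=\iint e^{m(\rho^2+\hat q^2)/200}\,W(\mathrm du)W(\mathrm du')$. Then $\E V\le n^4$.
\end{lemma}

\begin{proof}
Since $\E Z\le1$, Lemma \ref{lem:first} shows that pairs with $s=s'$ contribute at most $e^{m/100}(C\alpha)^{m/2}\le1$.

By Lemma \ref{lem:sep}, every other good pair belongs to the event $\mathcal H$ that $D>\alpha^{3/2}n$ and that (i) and (iii) hold for both vectors. This event depends only on $(y,y')$. On $\mathcal H$ we have $1-\hat q=D/(2X^2)\ge D/n$. Also $x\cdot x'\ge\beta^2n-2\beta k$, so $\hat q\ge-1/2$. Therefore
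\begin{equation}\label{eq:qsep}
1-\hat q^2\ge D/(2n)\ge\alpha^{3/2}/2 .
\end{equation}

Fix $u,u'$ with $|\rho|<1$ and condition on $(y,y')$. In the $d-2$ directions orthogonal to $u$ and $u'$, the coordinates of $(w,w')$ are independent pairs of standard Gaussians with correlation $\hat q$. Dropping the remaining coordinate from each exponent gives, on $\mathcal H$,
\[
\E[K(w)K(w')\mid y,y']\le n^{2d-2}\big(n^4-(n^2-1)^2\hat q^2\big)^{-(d-2)/2}\le n^2e^{(d-2)\Psi(\hat q)}.
\]
The angle between $u$ and $u'$ has density at most $\sqrt d\,e^{-(d-2)\Psi(\rho)}$. Hence $\E V\le1+\pi n^2\sqrt d\,\sup_\rho\mathcal I(\rho)$, where
\[
\mathcal I(\rho)=\E_\rho\Big[\ind_{\mathcal H}\prod_\mu f_\mu(y_\mu)f_\mu(y'_\mu)\,\exp\Big\{(d-2)\big(\Psi(\hat q)-\Psi(\rho)\big)+\frac{m(\rho^2+\hat q^2)}{200}\Big\}\Big].
\]
Under $\E_\rho$, the pairs $(y_\mu,y'_\mu)$ are independent copies of $(Y,Y')$. We show that $\mathcal I(\rho)\le3$.

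\emph{Nearly parallel vectors.} Let $\varsigma=\sqrt{1-\rho^2}$ and write $y'_\mu=\rho y_\mu+\varsigma y''_\mu$, with $y''_\mu$ an independent standard Gaussian. A regular neuron has $s_\mu\ne s'_\mu$ with probability at least $c\varsigma$. Indeed, for $\rho\ge0$ it suffices that $y_\mu\in[T_\mu-\varsigma,T_\mu]$ and $y''_\mu>T+2$. For $\rho<0$ it suffices that $y_\mu>T_\mu$ and $y''_\mu<0$. At least half of the neurons are regular, so Chernoff's bound gives $\PP(D\le c\varsigma n)\le e^{-c\varsigma n}$ for a smaller $c$.

Use (iii) to bound the product in $\mathcal I(\rho)$. Use the first inequality of \eqref{eq:qsep} when $D>c\varsigma n$, and the second otherwise. Since $\varsigma^{d-2}e^{-c\varsigma n}\le(C\alpha)^{d-2}$ for all $\varsigma>0$, we get
\begin{align*}
\mathcal I(\rho)&\le e^{245m}\Big[(C\varsigma)^{(d-2)/2}+(2\varsigma^2\alpha^{-3/2})^{(d-2)/2}e^{-c\varsigma n}\Big]\\
&\le e^{245m}\Big[(C\varsigma)^{(d-2)/2}+(C\sqrt\alpha)^{(d-2)/2}\Big].
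\end{align*}
So there is $\rho_0<1$, depending only on $T$, such that $\mathcal I(\rho)\le1$ for $|\rho|>\rho_0$ and all small $\alpha$.

\emph{The remaining angles.} Let $|\rho|\le\rho_0$. On $\mathcal H$,
\[
\Psi(\hat q)\le\Psi(q)+C|\rho|\,|\hat q-q|+C\log(1/\alpha)(\hat q-q)^2 .
\]
For $|\hat q-q|\le(1-\rho_0)/2$ this is Taylor's theorem. Otherwise it follows from $\Psi(\hat q)\le\log(1/\alpha)$, a consequence of \eqref{eq:qsep}. The middle term is at most $\rho^2/30+C(\hat q-q)^2$. Lemma \ref{lem:herm} now gives, for small $\alpha$,
\[
\Psi(\hat q)-\Psi(\rho)\le-\rho^2/8+C\log(1/\alpha)(\hat q-\bar q)^2,\qquad\hat q^2\le8\rho^2+2(\hat q-\bar q)^2 .
\]
Put $\Xi=x\cdot x'-B(\rho)$, which equals $X^2(\hat q-\bar q)$ on $\mathcal H$. Since $\alpha\log(1/\alpha)$ is small, the exponent in $\mathcal I(\rho)$ is at most $-m\rho^2/50+\Xi^2/(16n)$ on $\mathcal H$.

Let $\mathbb M$ be the finite measure with density $\prod_\mu f_\mu(y_\mu)f_\mu(y'_\mu)$ relative to the law of $(y,y')$. Use $e^r\le1+r+r^2$ for $|r|\le1$, then $r\le e^{r-1}$ and \eqref{eq:L2}. For $|\zeta|\le1$ this gives
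\begin{align*}
\int e^{\zeta x\cdot x'}\dd\mathbb M&\le\prod_\mu\Big[(1+\zeta^2)\langle f_\mu,f_\mu\rangle_\rho+\zeta\langle\chi_\mu f_\mu,\chi_\mu f_\mu\rangle_\rho\Big]\\
&\le\exp\{A(\rho)+\zeta B(\rho)+2n\zeta^2\}.
\end{align*}
Thus $\mathbb M$ has mass at most $e^{A(\rho)}$, and $\mathbb M(|\Xi|\ge t)\le2e^{A(\rho)-t^2/(8n)}$ for $0\le t\le4n$. The tail bound also holds for larger $t$, because $|\Xi|\le3n$. Integrating it gives $\int e^{\Xi^2/(16n)}\dd\mathbb M\le3e^{A(\rho)}$. By Lemma \ref{lem:herm}, $\mathcal I(\rho)\le3e^{A(\rho)-m\rho^2/50}\le3$.
\end{proof}

\subsection{From Polynomial Probability to High Probability}

Let $\mathcal E$ be the set of matrices for which $Z\ge1/(2n)$ and $V\le n^{11}$. Since $Z^2\le V$, Lemmas \ref{lem:first} and \ref{lem:second} and the Paley--Zygmund and Markov inequalities give
\[
\PP(\mathcal E)\ge\tfrac14n^{-6}-n^{-7}\ge n^{-7}.
\]
The Frobenius distance to $\mathcal E$ is $1$-Lipschitz and vanishes on $\mathcal E$. By (G2) its mean is $O(\sqrt{\log n})$. So, by (G1) and (G2), with high probability
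\[
G=G^*+\Delta,\qquad G^*\in\mathcal E,\qquad\|\Delta\|_F\le\log n,\qquad\|G\|\le3\sqrt n .
\]
The rest of the argument is deterministic. From now on $y,s,x,\lambda,W$ and $Z$ are computed from $G^*$.

Let $\nu=W/Z$, a probability measure on good vectors. Since $V/Z^2\le4n^{13}$, Jensen's inequality gives $\E_{\nu\otimes\nu}(\rho^2+\hat q^2)=O(\log n/n)$. Therefore
\[
\E_\nu|\Delta u|^2\le\|\Delta\|_F^2\,\|\E_\nu uu^\top\|_F=\|\Delta\|_F^2\big(\E_{\nu\otimes\nu}\rho^2\big)^{1/2}=O\big(n^{-1/2}\log^{5/2}n\big).
\]
The same bound holds for $\E_\nu|\Delta^\top\hat x|^2$, with $\hat q$ in place of $\rho$. Hence at least half of the mass of $\nu$ satisfies
\begin{equation}\label{eq:survive}
|\Delta u|+|\Delta^\top\hat x|\le n^{-1/5}.
\end{equation}
By Lemma \ref{lem:first}, a single state carries $\nu$-mass at most $2n(C\alpha)^{m/2}$. So the good vectors satisfying \eqref{eq:survive} produce at least $(c/\alpha)^{m/2}$ distinct states.

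It remains to check that each of these states has margin $8$ for the true matrix $J$ in \eqref{eq:split}. The error terms below are uniform in $u$ and $\mu$. By (i), $|\Pi s-x|\le n^{-1/2}$. By (ii) and \eqref{eq:survive},
\[
|G^\top\Pi s-\lambda u|=o(\sqrt n),\qquad(\Pi Gu)_\mu=y_\mu+o(1).
\]
Since $\|G\|\le3\sqrt n$, it follows that $(\Pi GG^\top\Pi s)_\mu=\lambda y_\mu+o(n)$. By (ii) and \eqref{eq:typ},
\[
\tilde a_\mu=a_\mu+\sqrt\alpha+o(1),\qquad\tilde a\cdot s=n\big(\beta\sqrt\alpha+o(1)\big).
\]
We have $\theta=T\varphi_T/\alpha$, $\beta a_\mu/\sqrt\alpha=-\varphi_T\delta_\mu/\alpha$, and $|\lambda/m-\varphi_T/\alpha|\le2\alpha$. Substituting in \eqref{eq:split},
\[
(Js)_\mu-\theta=\frac{\varphi_T}\alpha(y_\mu-T_\mu)+\beta+E_\mu,\qquad|E_\mu|\le2\alpha|y_\mu|+o(1)(1+|a_\mu|).
\]
By (iii), $f_\mu(y_\mu)>0$. So \eqref{eq:supp} gives $|y_\mu-T_\mu|\ge\gamma$ and, for large $n$, $|E_\mu|\le C\alpha(1+|y_\mu-T_\mu|)$. As $2s_\mu-1$ is the sign of $y_\mu-T_\mu$,
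\[
(2s_\mu-1)\big((Js)_\mu-\theta\big)\ge\Big(\frac{\varphi_T}\alpha-C\alpha\Big)\gamma-\beta-C\alpha\ge8 .
\]
This proves Theorem \ref{thm:main}(a).\qed

\section{The Number of All Fixed Points}\label{app:upper}

We prove Theorem \ref{thm:main}(c) by a first moment bound of the kind introduced for the Hopfield model by Gardner (1986). Fix $s\ne0$, and put $\hat s=s/|s|$ and $y=\xi^\top\xi s/|\xi s|$. The component $\hat s\cdot y=|\xi\hat s|$ has density proportional to $r_+^{m-1}\varphi(r)$. The restriction of $\xi$ to $s^\perp$ is independent of $\xi s$, so the projection of $y$ onto $s^\perp$ is an independent standard Gaussian. Thus $y$ has density
\[
\frac{(\hat s\cdot y)_+^{m-1}}{\E Y_+^{m-1}}\le\frac{|y|^{m-1}}{\E Y_+^{m-1}}
\]
relative to the law of a standard Gaussian vector $g\in\R^n$.

The vector $Js$ is a positive multiple of $y$. So if $s$ is a fixed point, every coordinate of $y$ in the support of $s$ exceeds every coordinate outside it. A given vector has this property for at most $n$ nonempty supports. Summing over $s$, the expected number of fixed points is at most
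\[
1+\frac{n\,\E|g|^{m-1}}{\E Y_+^{m-1}}\le1+n\Big(\frac{n+m}{cm}\Big)^{(m-1)/2}.
\]
Here we used $\E|g|^j\le(n+j)^{j/2}$ and $\E Y_+^j\ge(cj)^{j/2}$. By Markov's inequality, with high probability there are at most $(C/\alpha)^{m/2}$ fixed points.\qed

\end{document}
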